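# Offline Reinforcement Learning with Realizability at the Parametric Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhan et al. (2022) showed that offline reinforcement learning (RL) is possible when the function classes contain one regularized value function and one density ratio, and the data cover one policy. Their error against the regularized optimum is $n^{-1/4}$, and an $\epsilon$-optimal policy costs $\epsilon^{-6}$ samples. Later $\epsilon^{-2}$ guarantees for the unregularized return need completeness, realizability for every policy, or an action gap. Can a short list of realizable functions give the optimal rate?

We first improve the theorem of Zhan et al. under its own assumptions. A new estimator has error $o(n^{-1/4})$ for every regularizer they allow, and $O(n^{-1/2})$ for smooth ones. For the quadratic regularizer we prove a lower bound that matches in sample size, horizon, regularization weight and class size, so the exact cost of an $\epsilon$-optimal policy is $\epsilon^{-4}$. We then pass this barrier by recentering the regularizer. With $K$ rounds, realizability of a data-independent list of about $K$ pairs gives error $\tilde O(n^{-(1-2^{-K})/2})$ against every covered policy. Two rounds need $\tilde O(\epsilon^{-8/3})$ samples, and $\log\log n$ rounds reach the optimal $\tilde O(\epsilon^{-2})$.

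## 1 Introduction

Offline RL learns a policy from a fixed dataset, and its guarantees depend on what is assumed about the data and the function classes. Among the weakest known sufficient conditions are those of PRO-RL (Zhan et al., 2022). That algorithm solves a regularized linear program (LP) over occupancies, and asks only that the primal and dual solutions be realizable and that the regularized optimal policy be covered. It loses statistical efficiency in two places.

- **(Estimation)** The Lagrangian is estimated to accuracy $n^{-1/2}$, and strong concavity turns this into an $n^{-1/4}$ error in the density ratio.
- **(Regularization)** The regularization weight $\alpha$ must be of order $\epsilon$ to keep the bias small, and a weakly regularized solution is hard to identify.

Together these give $\epsilon^{-6}$, against $\epsilon^{-2}$ in tabular problems. This leaves a question:

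> ***Is the optimal rate attainable with single-policy concentrability and only a few realizable functions?***

We show that it is, up to logarithmic factors, by removing the two losses in turn. Table 1 summarizes the results.

1. Section 4.1 keeps the assumptions of Zhan et al. and improves their main theorem for every admissible regularizer. For smooth regularizers the rate becomes $n^{-1/2}$.
2. Section 4.2 shows that this result is sharp. Under quadratic regularization with $\alpha\le\epsilon$, every algorithm needs $\Omega(\epsilon^{-4})$ samples.
3. Section 4.3 reaches $\tilde O(\epsilon^{-2})$ by solving $\log\log n$ regularized programs, each centered near the solution of the previous one. Only the comparator has to be covered. The price is a different realizability assumption: about one pair of functions per round, where later pairs depend on earlier classes but not on the data.

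**Table 1.** Samples needed to compete with a covered optimal policy in unregularized return. Only the dependence on $\epsilon$ is shown, without logarithms.

| Algorithm | Function classes and other conditions | Samples |
|---|---|---|
| Xie et al. (2021); Rashidinejad et al. (2023); Ozdaglar et al. (2023) | completeness-type conditions or a model class | $\epsilon^{-2}$ |
| Zhu et al. (2023); Ko et al. (2025) | one ratio, and $Q^\pi$ for **all** candidate $\pi$ | $\epsilon^{-2}$ |
| Chen and Jiang (2022); Ozdaglar et al. (2023) | one pair and an action **gap** | gap-dependent |
| PRO-RL | one pair $(v^*_\alpha,w^*_\alpha)$ | $\epsilon^{-6}$ |
| **Corollary 1, Theorem 2** | the same pair, quadratic regularizer | $\Theta(\epsilon^{-4})$ |
| **Theorem 3** | about $K$ pairs | $\epsilon^{-2/(1-2^{-K})}$ |
| **Corollary 2** | about $\log\log n$ pairs | $\epsilon^{-2}$ |

### 1.1 Related works

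**Regularized objectives.** Besides the works in Table 1, Uehara et al. (2023) learn a soft $Q$-function when it and a Lagrange multiplier are realizable. Liu et al. (2026) improve their $\epsilon^{-4}$ bound to $\epsilon^{-2}$ for the regularized return. These results regularize the policy rather than the occupancy, and realize different functions from ours.

**Lower bounds.** Rashidinejad et al. (2023) prove that the PRO-RL algorithm is suboptimal in contextual bandits. Our lower bounds hold for all algorithms. Theorem 2 hides a subset of a large state space, as in Foster et al. (2022). It also shares with Liu et al. (2026) the mechanism by which a tiny gap causes a large loss. Here the regularized density ratio must be realizable as well.

**Techniques.** Estimation by an antisymmetric pairwise comparison is familiar in statistics (Baraud et al., 2017). The Dirichlet form in our analysis comes from temporal-difference learning (Ollivier, 2018; Liu and Olshevsky, 2021). Van der Laan and Kallus (2026) use occupancy weighting to avoid completeness in policy evaluation. They and Huang et al. (2023) also use occupancies that lose mass where coverage fails.

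Recentering with growing weights is the recursive regularization of Allen-Zhu (2018) and the iterative localization of Feldman et al. (2020), who also use a doubly exponential schedule. We round the centers with the exponential shifts of Miller et al. (2013). Random rounding to remove dependence on the data is standard in replicable learning (Impagliazzo et al., 2022), and Mhammedi et al. (2024) use it to weaken a realizability requirement in online RL.

## 2 Preliminaries

**Markov decision process.** The MDP $(\mathcal S,\mathcal A,P,r,\gamma,\mu_0)$ has finite state and action spaces and rewards $r(s,a)\in[0,1]$. As in Zhan et al., $\mu_0(s)>0$ for all $s$. Put $H=1/(1-\gamma)$. A policy $\pi$ has normalized discounted occupancy $d^\pi$, value functions $V^\pi,Q^\pi\in[0,H]$, and return $J(\pi)=\mathbb E_{d^\pi}[r]=(1-\gamma)\mathbb E_{\mu_0}[V^\pi]$.

**Offline RL.** The learner has $n$ i.i.d. tuples with $(s,a)\sim d^D$, $r=r(s,a)$ and $s'\sim P(\cdot|s,a)$. It also has $n_0$ i.i.d. states from $\mu_0$. Let $N=\min\{n,n_0\}$. The behavior policy $\pi_D(a|s)=d^D(a|s)$ is known, but $d^D$ is not.

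**Notation.** We write $\mathbb E$ for expectation over one tuple, $\mathbb E_0$ for expectation over $\mu_0$, and $\|\cdot\|_p$ for the $L_p(d^D)$ norm. A state function without an argument is evaluated at $s$, and $u_\pm=\max\{\pm u,0\}$. Let
$$\nabla h=\gamma h(s')-h(s),\qquad e_v(s,a)=\mathbb E[r+\nabla v\mid s,a].$$

A weight function $w\ge0$ defines $d_w=w\,d^D$ and the policy $\pi_w(a|s)\propto w(s,a)\pi_D(a|s)$, taken to be uniform where the normalizer vanishes. Its flow residual is
$$\kappa_w(s)=(1-\gamma)\mu_0(s)+\gamma\sum_{\bar s,\bar a}P(s|\bar s,\bar a)\,d_w(\bar s,\bar a)-\sum_a d_w(s,a).$$
Thus $d_w$ is an occupancy exactly when $\kappa_w=0$. The residual can be tested from data through
$$F_w(h):=\sum_s\kappa_w(s)h(s)=(1-\gamma)\mathbb E_0[h]+\mathbb E[w\nabla h].$$
Taking $h=1$ shows that $\kappa_w\ge0$ implies $\mathbb E[w]\le1$.

## 3 Algorithm: PAIR-RL

We use one estimator for two convex programs. The first is the program of Zhan et al.

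> **Problem 1 (Regularized LP).** For $\alpha>0$ and a convex function $f$,
> $$\max_{w\ge0}\ \mathbb E[wr]-\alpha\,\mathbb E[f(w)]\quad\text{s.t.}\quad\kappa_w=0 .$$

Its solution is $w^*_\alpha$, its Lagrange multiplier is $v^*_\alpha$, and $\pi^*_\alpha=\pi_{w^*_\alpha}$. The second program is centered at a given weight function $c$. It allows mass to be discarded, and it penalizes weights above a coverage level $C\ge1$.

> **Problem 2 (Recentered LP).** For $\tau>0$ and $c:\mathcal S\times\mathcal A\to[0,2C]$,
> $$\max_{w\ge0}\ \mathcal R(w)-\tau D(w\|c)\quad\text{s.t.}\quad\kappa_w\ge0,$$
> where
> $$\mathcal R(w)=\mathbb E[wr]-\tfrac HC\,\mathbb E[(w-C)_+^2],\qquad D(w\|c)=\mathbb E\Big[(1+w)\log\tfrac{1+w}{1+c}-w+c\Big].$$

In Problem 2 we set the solution to zero outside the support of $d^D$. Let $g_w(s,a)$ be the derivative of the penalty at $w(s,a)$. In the two problems it is, respectively,
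$$g_w=\alpha f'(w),\qquad\qquad g_w=\tau\log\tfrac{1+w}{1+c}+\tfrac{2H}{C}(w-C)_+ .$$
Both programs are concave with linear constraints. So a solution $w^*$ and its multiplier $v^*$ are characterized by
$$e_{v^*}\le g_{w^*}\quad\text{and}\quad w^*(e_{v^*}-g_{w^*})=0\qquad\text{on the support of }d^D,\tag{1}$$
$$\kappa_{w^*}=0\ \ \text{(Problem 1)},\qquad \kappa_{w^*}\ge0,\ \ v^*\ge0,\ \ \kappa_{w^*}v^*=0\ \ \text{(Problem 2)}.\tag{2}$$

**The pairwise estimator.** Let $\mathcal V,\mathcal W$ be finite classes. A candidate $z=(v,w)\in\mathcal V\times\mathcal W$ has sample residual $\psi_z=r+\nabla v-g_w$. Each rival $\tilde z=(\tilde v,\tilde w)$ supplies a test of whether $z$ satisfies (1) and (2). With $u=v-\tilde v$ and a parameter $\eta>0$, define
$$\Psi(z,\tilde z)=\mathbb E\Big[\big(\tilde w(1+\eta u_-)-w(1+\eta u_+)\big)\psi_z\Big]+F_w\Big(u+\frac\eta2u_+^2\Big).\tag{3}$$
Let $\Phi(z,\tilde z)=\Psi(z,\tilde z)-\Psi(\tilde z,z)$, and let $\hat\Phi$ be its version with sample averages in place of $\mathbb E$ and $\mathbb E_0$. The estimator is
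$$\textbf{PAIR-RL:}\qquad(\hat v,\hat w)\in\arg\min_{z\in\mathcal V\times\mathcal W}\ \max_{\tilde z\in\mathcal V\times\mathcal W}\ \hat\Phi(z,\tilde z),\qquad\hat\pi=\pi_{\hat w}.\tag{4}$$
All test functions are built from $\mathcal V$ and $\mathcal W$, so no further class is needed.

**Recentering.** Fix a number of rounds $K$, a confidence level $\delta\in(0,1)$, and classes $\mathcal V_k,\mathcal W_k$ of size at most $M$ for $k\le K$. Set
$$\ell=4+\log(1+2C),\qquad\iota=\log\frac{8KM^3}{\delta},\qquad\Gamma=18000\,K\ell H\sqrt{\frac{C\iota^3}{N}} .$$
Our guarantee is trivial if $\Gamma\ge1$, so assume $\Gamma<1$. The weight and accuracy of round $k$ are
$$\tau_k=\frac1\ell\,\Gamma^{\,1+2^{-K}-2^{k-K}},\qquad\varepsilon_k=\frac{500H}{\tau_k}\sqrt{\frac{C\iota}N}=\frac{\Gamma}{36K\iota\,\ell\tau_k}.\tag{5}$$
Note that $\tau_k\le1/\ell$. Let $\rho(w,c)=\|\sqrt{1+w}-\sqrt{1+c}\|_2$, and let $\hat\rho$ be its empirical version. Before seeing the data, fix *shifts* $\xi_k:\mathcal W_k\to[0,\iota]$.

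**Recentered PAIR-RL** starts from $c_1=0$ and performs two steps for $k=1,\dots,K$.

1. Run (4) on $\mathcal V_k\times\mathcal W_k$ for Problem 2 with parameters $(\tau_k,c_k)$ and $\eta=1/(6H+10H^2)$. Call the resulting weight $\hat w_k$.
2. If $k<K$, choose $c_{k+1}\in\arg\min_{c\in\mathcal W_k}\{\hat\rho(c,\hat w_k)-32K\varepsilon_k\,\xi_k(c)\}$.

It returns $\hat\pi=\pi_{\hat w_K}$. All rounds use the same data.

**Why recenter, and why round?** Informally, a regularizer of weight $\tau$ locates its solution to accuracy $1/(\tau\sqrt n)$. Its bias is $\tau$ times the squared distance from the center to a good solution. After one round that distance is small, so the next round can afford a much larger weight.

Centering at $\hat w_k$ itself would make the next program depend on the data. We would then need its solution to be realizable for every possible $\hat w_k$, which is a closure assumption. Rounding sends all plausible values of $\hat w_k$ to the same center, for most shifts.

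## 4 Main results

Section 4.1 treats Problem 1, and Section 4.2 gives matching lower bounds. Section 4.3 treats the recentered algorithm.

### 4.1 A parametric rate with one realizable pair

The following assumptions are those of Theorem 1 of Zhan et al., less two conditions on $f$ that we do not need.

**Assumption 1 (Realizability).** Problem 1 is feasible, $v^*_\alpha\in\mathcal V$, and $w^*_\alpha\in\mathcal W$.

**Assumption 2 (Properties of $f$).** The function $f$ is continuously differentiable and $M_f$-strongly convex, and $|f'|\le B_{f'}$ on $[0,B]$.

**Assumption 3 (Concentrability and boundedness).** Every $w\in\mathcal W$ takes values in $[0,B]$. In particular, $d^{\pi^*_\alpha}\le Bd^D$. Every $v\in\mathcal V$ satisfies $\|v\|_\infty\le B_v:=H(1+\alpha B_{f'})$.

The rate is governed by the modulus of continuity of $f'$,
$$\omega(t)=\max\{|f'(x)-f'(y)|:\ x,y\in[0,B],\ |x-y|\le t\}.$$

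**Theorem 1 (Learning $\pi^*_\alpha$).** *Suppose Assumptions 1–3 hold. Let*
$$\varepsilon=\sqrt{\frac{\log(2|\mathcal V||\mathcal W|/\delta)}{N}},\qquad t=B\sqrt H\,\varepsilon,\qquad\frac1\eta=2B_v+\frac{4\alpha HB\,\omega(t)}t .$$
*With probability at least $1-\delta$, PAIR-RL for Problem 1 satisfies*
$$\frac{J(\pi^*_\alpha)-J(\hat\pi)}H\le\|\hat w-w^*_\alpha\|_2\le250\left(\frac{B_v\,\varepsilon}{\alpha M_f}+\sqrt{\frac{t\,\omega(t)}{M_f}}\right).\tag{6}$$
*If $f'$ is $L_f$-Lipschitz on $[0,B]$, the right side is at most*
$$750\sqrt{\frac{L_f}{M_f}}\cdot\frac{B_v}{\alpha M_f}\sqrt{\frac{\log(2|\mathcal V||\mathcal W|/\delta)}{N}} .$$

The proof is in Section 5.3.

**Remark 1 (Comparison with PRO-RL).** Take $n_0\ge n$. The bound of Zhan et al. on $\|\hat w-w^*_\alpha\|_2$ is at least of order $\sqrt{BB_v\varepsilon/(\alpha M_f)}$. Since $\omega\le2B_{f'}$ and $\|\hat w-w^*_\alpha\|_2\le B$, Theorem 1 implies that bound up to a constant. Since $\omega(t)\to0$ as $t\to0$, our rate is $o(n^{-1/4})$ for every admissible $f$. It is $n^{-(1+\beta)/4}$ when $f'$ is $\beta$-Hölder.

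**Corollary 1 (Competing with $\pi^*$).** *Let $f(x)=x^2/2$ and $\epsilon\le1$. Suppose Assumptions 1–3 hold with $B_{f'}=B$ for some $\alpha\le\epsilon/B$, and that an optimal policy satisfies $d^{\pi^*}\le Bd^D$. Then*
$$N=O\left(\frac{H^4\log(2|\mathcal V||\mathcal W|/\delta)}{\alpha^2\epsilon^2}\right)$$
*samples give $J(\pi^*)-J(\hat\pi)\le\epsilon$ with probability at least $1-\delta$.*

*Proof.* The ratio $d^{\pi^*}/d^D$ is feasible and has second moment at most $B$. Hence $J(\pi^*)-J(\pi^*_\alpha)\le\alpha B/2\le\epsilon/2$. Apply Theorem 1 with $B_v\le2H$. ∎

At the value $\alpha=\epsilon/B^2$ used by Zhan et al., this is $\tilde O(H^4B^4/\epsilon^4)$ in place of their $\tilde O(H^6B^6/\epsilon^6)$.

### 4.2 Matching lower bounds

The first term of (6) cannot be improved.

**Theorem 2 (Quadratic regularization).** *Let $f(x)=x^2/2$, $\gamma\in[1/2,1)$, $\alpha\in(0,1]$ and $m,n,n_0\ge1$. There are classes with $|\mathcal V|=1$ and $|\mathcal W|=4^m$, and a family of instances with uniform $\pi_D$, such that the following hold.*

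- *Every instance satisfies Assumptions 1–3 with $B=4$, and its $\pi^*_\alpha$ is also optimal without regularization.*
- *For every algorithm there is an instance on which, with probability at least $1/512$,*
$$J(\pi^*_\alpha)-J(\hat\pi)\ge c_0\min\left\{1,\ \frac{H^2}\alpha\sqrt{\frac{\log|\mathcal W|}n}\right\},$$
*where $c_0>0$ is a universal constant.*

*Proof sketch.* A wrong first action is only slightly worse in value. However, it leads to uncovered states that look like covered ones, and there a second mistake is costly. See Appendix D. ∎

Here $B_v\le5H$. So for $n_0\ge n$ and constant $\delta$, Theorems 1 and 2 agree up to a constant, jointly in $n$, $H$, $\alpha$ and $|\mathcal W|$. In particular, Corollary 1 is tight for small $\epsilon$.

The second term of (6) is also needed to estimate the ratio.

**Proposition 1 (Rough regularizers).** *For each $\beta\in(0,1)$ there is an admissible $f$ with $\beta$-Hölder derivative such that the following holds for all $\alpha>0$, all $n_0$ and all large $n$. There are two instances satisfying Assumptions 1–3 for common classes of size at most two. On one of them, any given estimator has $\|\hat w-w^*_\alpha\|_2=\Omega(n^{-(1+\beta)/4})$ with probability at least $3/8$.*

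*Proof.* See Appendix E. ∎

### 4.3 The optimal rate by recentering

By Theorem 2, the assumptions of Corollary 1 cannot give $\epsilon^{-2}$. We now specify the functions that the recentered algorithm needs. Write $(v^*_{k,c},w^*_{k,c})$ for the solution of Problem 2 with parameters $(\tau_k,c)$.

**Definition 1 (Target list).** Let $\mathcal C_1=\{0\}$. For $k<K$ and $c\in\mathcal C_k$, give each $c'\in\mathcal W_k$ the score
$$\rho(c',w^*_{k,c})-32K\varepsilon_k\,\xi_k(c').$$
Let $\mathcal N_k(c)$ consist of those $c'$ whose score is within $4\varepsilon_k$ of the minimum, and put $\mathcal C_{k+1}=\bigcup_{c\in\mathcal C_k}\mathcal N_k(c)$. The *target list* consists of the pairs $(v^*_{k,c},w^*_{k,c})$ with $k\le K$ and $c\in\mathcal C_k$.

The list does not depend on the observed samples. With random shifts it has about one entry per round.

**Proposition 2 (Length of the list).** *Let the $\xi_k(c)$ be independent standard exponential variables, truncated at $\iota$. Each $\mathcal W_k$ may depend on $\xi_1,\dots,\xi_{k-1}$. For every MDP and every $d^D$, the target list has expected length at most $1.3K$, and has length exactly $K$ with probability at least $0.7$.*

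*Proof.* See Appendix C.3. ∎

**Assumption 4 (Realizability of the list).** For all $k\le K$ and $c\in\mathcal C_k$, we have $v^*_{k,c}\in\mathcal V_k$ and $w^*_{k,c}\in\mathcal W_k$.

**Assumption 5 (Boundedness).** Functions in $\mathcal V_k$ take values in $[0,2H]$, and functions in $\mathcal W_k$ take values in $[0,2C]$.

The targets obey these bounds for every $d^D$ (Lemma 5). So Assumption 5 hides no coverage condition.

**Theorem 3 (Competing with every covered policy).** *Fix shifts with values in $[0,\iota]$, and suppose Assumptions 4 and 5 hold. With probability at least $1-\delta$, Recentered PAIR-RL satisfies*
$$J(\pi)-J(\hat\pi)\le(K+H)\left(18000\,K\ell H\sqrt{\frac{C\iota^3}N}\right)^{1-2^{-K}}$$
*for every policy $\pi$ with $d^\pi\le Cd^D$.*

The proof is in Section 5.4. Two rounds give the rate $N^{-3/8}$, and three give $N^{-7/16}$.

**Corollary 2 (Optimal rate).** *In Theorem 3, let $N\ge4$ and $K=\lceil\log_2\log_2N\rceil$. Then*
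$$J(\pi)-J(\hat\pi)=\tilde O\left(H^2\sqrt{\frac{C\log^3(2M/\delta)}N}\right),$$
*where $\tilde O$ hides only powers of $\ell$ and $\log\log N$.*

*Proof.* Since $\Gamma\ge N^{-1/2}$ and $2^K\ge\log_2N$, we have $\Gamma^{-2^{-K}}\le\sqrt2$. ∎

**Comparison with existing algorithms.** The dependence $\sqrt{C/N}$ is unavoidable even for bandits when $C\ge2$ (Rashidinejad et al., 2021). The earlier gap-free $\epsilon^{-2}$ results in Table 1 need a model class, or impose a condition on every member of a policy or function class. Corollary 2 constrains $O(\log\log N)$ functions in expectation, however large the classes are. Zhan et al. also compete with every covered policy (their Corollary 3), using $\epsilon^{-6}$ samples and assuming that $d^D$ is an occupancy. Theorem 3 allows any $d^D$. Appendix A discusses the scope of Assumption 4.

## 5 Analysis

### 5.1 Intuition: controlling the value error

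A fast rate follows if the variance of a comparison with the truth is bounded by a multiple of its mean. The Lagrangian lacks this property. Its duality gap controls $w-w^*$, while its variance also involves $u=v-v^*$.

The terms of (3) that carry $\eta$ repair this. They measure $u_+$ along the flow of $w$ and $u_-$ along the flow of $w^*$. Splitting by sign makes the test valid even though (1) is only an inequality.

### 5.2 Preparation: a common regularity condition

**Condition R.** A pair $z^*=(v^*,w^*)$ satisfying (1) and (2) lies in $\mathcal V\times\mathcal W$. In Problem 2, all $v\in\mathcal V$ are nonnegative. There are $B,R\ge1$, $\lambda,\Lambda>0$ and $\zeta\ge0$ such that, pointwise for all $v\in\mathcal V$ and $w,\tilde w\in\mathcal W$,
$$0\le w\le B,\qquad|v|\le R,\qquad|g_w|\le R,$$
$$(w-\tilde w)(g_w-g_{\tilde w})\ge\lambda(w-\tilde w)^2,\tag{7}$$
$$\max\{w,\tilde w\}(g_w-g_{\tilde w})^2\le\Lambda\big[(w-\tilde w)(g_w-g_{\tilde w})+\zeta\big].\tag{8}$$
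Finally, $\eta=1/(2R+2H\Lambda)$.

Set $\sigma=R^2/\lambda+BH(R+\Lambda)$. For a state function $h$, let
$$q[h]=(1-\gamma)h(s)^2+\gamma\big(h(s')-h(s)\big)^2 .$$
For candidates $z,\tilde z$ with $u=v-\tilde v$, define the nonnegative quantities
$$G=\mathbb E[(w-\tilde w)(g_w-g_{\tilde w})],\qquad I=(1-\gamma)\mathbb E_0[u^2]+\mathbb E\big[w\,q[u_+]+\tilde w\,q[u_-]\big],\qquad\mathcal E=\frac G2+\frac{\eta I}4 .$$

### 5.3 Proof of Theorem 1

Lemmas 1–4 are proved in Appendix B.

**Mean of the comparison.**

**Lemma 1.** *Under Condition R, $\Phi(z,z^*)\ge\mathcal E(z,z^*)-\zeta/2$ for every candidate $z$.*

**Variance of the comparison.**

**Lemma 2.** *Under Condition R, $\hat\Phi(z,\tilde z)$ is the average of a variable $X$ over the tuples plus the average of a variable $X_0$ over the initial states, where*
$$|X|\le26\sigma,\qquad|X_0|\le5\sigma,\qquad\mathbb E[X^2]\le1664\,\sigma\mathcal E,\qquad\mathbb E_0[X_0^2]\le50\,\sigma\mathcal E .$$

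**Bounding the estimation error.**

**Lemma 3.** *Under Condition R, for any $x>0$, with probability at least $1-2|\mathcal V||\mathcal W|e^{-x}$, every minimizer $\hat z$ in (4) satisfies*
$$G(\hat z,z^*)\le4\zeta+20000\,\sigma x/N .$$

**From weights to policies.**

**Lemma 4.** *If $w,\hat w\ge0$ and $\kappa_w\ge0$, then $J(\pi_{\hat w})\ge\mathbb E[wr]-H\|\hat w-w\|_1$.*

To prove Theorem 1, we check Condition R with
$$R=B_v,\qquad\lambda=\alpha M_f,\qquad\Lambda=2\alpha B\omega(t)/t,\qquad\zeta=\alpha t\omega(t)/2 .$$
We have $B\ge1$ because $\mathbb E[w^*_\alpha]=1$, and only (8) needs an argument.

- If $|w-\tilde w|\le t$, the left side of (8) is at most $B\alpha^2\omega(t)^2=\Lambda\zeta$.
- Otherwise, cut the interval between $w$ and $\tilde w$ into at most $2|w-\tilde w|/t$ pieces of length at most $t$. This gives $B|g_w-g_{\tilde w}|\le\Lambda|w-\tilde w|$, which implies (8).

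Next, $M_fB\le f'(B)-f'(0)\le2B_{f'}$, so $BH\le2R/\lambda$. Therefore
$$\sigma\varepsilon^2\le\frac{3R^2\varepsilon^2}\lambda+BH\Lambda\varepsilon^2=\frac{3R^2\varepsilon^2}\lambda+2\alpha t\omega(t).$$
Lemma 3 with $x=N\varepsilon^2$, together with (7), gives
$$\lambda\|\hat w-w^*_\alpha\|_2^2\le60000\,R^2\varepsilon^2/\lambda+40002\,\alpha t\omega(t).$$
This yields the second inequality of (6), and Lemma 4 yields the first. In the Lipschitz case, use $\omega(t)\le L_ft$, $t\le2R\varepsilon/\lambda$ and $L_f\ge M_f$. ∎

### 5.4 Proof of Theorem 3

We need two deterministic facts, proved in Appendix C.

**Lemma 5.** *Let $\tau\le1/\ell$. Problem 2 has a unique solution pair, and it satisfies $0\le v^*\le2H$ and $0\le w^*\le2C$. If classes with these bounds contain the pair, then Condition R holds with*
$$B=2C,\qquad R=3H,\qquad\lambda=\tau/(3C),\qquad\Lambda=5H,\qquad\zeta=0 .$$
*In that case $\sigma\le43H^2C/\tau$.*

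**Lemma 6.** *Let $w,c$ take values in $[0,2C]$.*

1. *$\mathbb E\big[(w-c)\log\frac{1+w}{1+c}\big]\ge4\rho(w,c)^2$, and $0\le D(w\|c)\le\ell\rho(w,c)^2$.*
2. *If $\mathbb E[w]\le1$, then $\rho(w,0)\le1$. If also $\rho(w,c)\le1$, then $\|w-c\|_1\le4\rho(w,c)$.*

**The good event.** Apply Lemma 3 with $x=\iota$ to each program $(\tau_k,c)$ with $k\le K$ and $c\in\mathcal C_k$. There are at most $KM$ such programs, and none depends on the data. By Lemmas 5 and 6, every output $\hat w$ for such a program satisfies
$$4\tau_k\,\rho(\hat w,w^*_{k,c})^2\le G\le\frac{20000\cdot43\,H^2C\iota}{\tau_kN},\qquad\text{so}\qquad\rho(\hat w,w^*_{k,c})\le\varepsilon_k.\tag{9}$$

For $w,c\in\mathcal W_k$, the variable $(\sqrt{1+w}-\sqrt{1+c})^2$ lies in $[0,2C]$. Put $b=\sqrt{2C\iota/n}$. Bernstein's inequality gives $|\hat\rho^2-\rho^2|\le\sqrt2\,\rho b+b^2$, except with probability $2e^{-\iota}$. If $\rho\ge b$, divide by $\hat\rho+\rho$. If $\rho<b$, use $|\hat\rho-\rho|\le|\hat\rho^2-\rho^2|^{1/2}$. In both cases
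$$|\hat\rho(w,c)-\rho(w,c)|\le3b\le\varepsilon_k.\tag{10}$$
All instances of (9) and (10) hold together, except with probability $4KM^3e^{-\iota}\le\delta$. We work on this event.

**The centers stay on the list.** We show by induction that $c_k\in\mathcal C_k$. This holds for $k=1$. Suppose it holds for $k<K$, and write $w^*_k=w^*_{k,c_k}$. By (9) and (10),
$$|\hat\rho(c,\hat w_k)-\rho(c,w^*_k)|\le2\varepsilon_k\qquad\text{for all }c\in\mathcal W_k .$$
So the score of $c_{k+1}$ in Definition 1 is within $4\varepsilon_k$ of the minimum, and $c_{k+1}\in\mathcal C_{k+1}$.

Moreover, $w^*_k$ belongs to $\mathcal W_k$ and has nonpositive score. Hence
$$\rho(c_{k+1},w^*_k)\le4\varepsilon_k+32K\iota\,\varepsilon_k\le\frac\Gamma{\ell\tau_k}.\tag{11}$$

**Bounding the bias.** Put $\bar\epsilon=\Gamma^{1-2^{-K}}$. The schedule (5) satisfies
$$\ell\tau_1=\bar\epsilon,\qquad\ell\tau_{k+1}\Big(\frac\Gamma{\ell\tau_k}\Big)^2=\bar\epsilon,\qquad\frac\Gamma{\ell\tau_K}=\bar\epsilon .$$
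If $d^\pi\le Cd^D$, then $w^\pi=d^\pi/d^D$ is feasible for Problem 2 and $\mathcal R(w^\pi)=J(\pi)$. Optimality of $w^*_1$ and Lemma 6 give
$$\mathcal R(w^*_1)\ge J(\pi)-\tau_1D(w^\pi\|0)\ge J(\pi)-\bar\epsilon .$$
Likewise, $w^*_k$ is feasible in round $k+1$. By Lemma 6 and (11),
$$\mathcal R(w^*_{k+1})\ge\mathcal R(w^*_k)-\tau_{k+1}D(w^*_k\|c_{k+1})\ge\mathcal R(w^*_k)-\bar\epsilon .$$
Thus $\mathbb E[w^*_Kr]\ge\mathcal R(w^*_K)\ge J(\pi)-K\bar\epsilon$.

**Bounding $J(\pi)-J(\hat\pi)$.** We have $\varepsilon_K=\bar\epsilon/(36K\iota)\le1$. So (9) and Lemma 6 give $\|\hat w_K-w^*_K\|_1\le4\varepsilon_K\le\bar\epsilon$. Lemma 4 now gives $J(\hat\pi)\ge J(\pi)-(K+H)\bar\epsilon$. ∎

## References

- Allen-Zhu, Z. (2018). How to make the gradients small stochastically. *NeurIPS*.
- Baraud, Y., Birgé, L., and Sart, M. (2017). A new method for estimation and model selection: ρ-estimation. *Inventiones Mathematicae*.
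- Chen, J. and Jiang, N. (2022). Offline reinforcement learning under value and density-ratio realizability: the power of gaps. *UAI*.
- Feldman, V., Koren, T., and Talwar, K. (2020). Private stochastic convex optimization: optimal rates in linear time. arXiv:2005.04763.
- Foster, D. J., Krishnamurthy, A., Simchi-Levi, D., and Xu, Y. (2022). Offline reinforcement learning: fundamental barriers for value function approximation. *COLT*.
- Huang, A., Chen, J., and Jiang, N. (2023). Reinforcement learning in low-rank MDPs with density features. *ICML*.
- Impagliazzo, R., Lei, R., Pitassi, T., and Sorrell, J. (2022). Reproducibility in learning. *STOC*.
- Ko, S., Tewari, A., and Hong, K. (2025). Offline constrained reinforcement learning under partial data coverage. arXiv:2505.17506.
- Liu, H., Snyder, B., and Wei, C.-Y. (2026). On the complexity of offline reinforcement learning with $Q^\star$-approximation and partial coverage. arXiv:2602.12107.
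- Liu, R. and Olshevsky, A. (2021). Temporal difference learning as gradient splitting. arXiv:2010.14657.
- Mhammedi, Z., Foster, D. J., and Rakhlin, A. (2024). The power of resets in online reinforcement learning. arXiv:2404.15417.
- Miller, G. L., Peng, R., and Xu, S. C. (2013). Parallel graph decompositions using random shifts. *SPAA*.
- Ollivier, Y. (2018). Approximate temporal difference learning is a gradient descent for reversible policies. arXiv:1805.00869.
- Ozdaglar, A., Pattathil, S., Zhang, J., and Zhang, K. (2023). Offline reinforcement learning via linear-programming with error-bound induced constraints. arXiv:2212.13861.
- Rashidinejad, P., Zhu, B., Ma, C., Jiao, J., and Russell, S. (2021). Bridging offline reinforcement learning and imitation learning: a tale of pessimism. *NeurIPS*.
- Rashidinejad, P., Zhu, H., Yang, K., Russell, S., and Jiao, J. (2023). Optimal conservative offline RL with general function approximation via augmented Lagrangian. arXiv:2211.00716.
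- Uehara, M., Kallus, N., Lee, J. D., and Sun, W. (2023). Offline minimax soft-Q-learning under realizability and partial coverage. arXiv:2302.02392.
- van der Laan, L. and Kallus, N. (2026). Fitted occupancy-ratio evaluation without Bellman completeness. arXiv:2607.05375.
- Xie, T., Cheng, C.-A., Jiang, N., Mineiro, P., and Agarwal, A. (2021). Bellman-consistent pessimism for offline reinforcement learning. arXiv:2106.06926.
- Zhan, W., Huang, B., Huang, A., Jiang, N., and Lee, J. D. (2022). Offline reinforcement learning with realizability and single-policy concentrability. *COLT*. arXiv:2202.04634.
- Zhu, H., Rashidinejad, P., and Jiao, J. (2023). Importance weighted actor-critic for optimal conservative offline reinforcement learning. *NeurIPS*.

## A Discussion

### A.1 Discussion about Assumption 4

The assumption concerns only the listed solutions. Suppose all of them give weight zero to some state-action pair. Its reward and transition can then be changed in any way that preserves the inequalities in (1), and the list stays the same. Such changes generally alter Bellman backups and the values of other policies.

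The assumption is also not circular. For any finite family $\mathcal M$ of instances and any shifts, it can be met round by round, by placing the round-$k$ targets of all instances in $\mathcal V_k$ and $\mathcal W_k$. Then $M=|\mathcal M|^K$ suffices.

It is, however, not implied by Assumption 1. The targets of round $k$ depend on the earlier weight classes and their shifts, so enlarging an earlier weight class can change a later target. Proposition 2 counts the targets for one draw of the shifts. Classes meant to serve most draws at once may have to contain many more functions.

### A.2 What remains open

Our results are statistical. Problem (4) can be solved by enumeration, but unlike PRO-RL it need not be convex-concave for convex classes. We do not claim that the powers of $H$ and $\log M$ in Corollary 2 are optimal, nor the exponent in Theorem 3 for fixed $K$.

## B Proofs of Lemmas for Theorem 1

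Throughout, $u=v-\tilde v$ and $\phi=\tilde w(1+\eta u_-)-w(1+\eta u_+)$. Exchanging $z$ and $\tilde z$ negates both $u$ and $\phi$. Hence
$$\Psi(z,\tilde z)=\mathbb E[\phi\psi_z]+F_w\big(u+\tfrac\eta2u_+^2\big),\qquad\Psi(\tilde z,z)=-\mathbb E[\phi\psi_{\tilde z}]+F_{\tilde w}\big(-u+\tfrac\eta2u_-^2\big).\tag{12}$$

### B.1 Proof of Lemma 1

**Step 1: the true pair passes every test.** We claim that $\Psi(z^*,\tilde z)\le0$ for all $\tilde z$. The multiplier $\phi$ depends only on $(s,a)$, so (1) gives
$$\mathbb E[\phi\psi_{z^*}]=\mathbb E\big[\tilde w(1+\eta u_-)(e_{v^*}-g_{w^*})\big]\le0 .$$
In Problem 1, $F_{w^*}$ vanishes. In Problem 2, wherever $\kappa_{w^*}>0$ we have $v^*=0\le\tilde v$, so $u\le0$ there. In both cases $F_{w^*}(u+\frac\eta2u_+^2)\le0$, which proves the claim.

**Step 2: two distant candidates cannot both pass.** Put $\Delta=g_w-g_{\tilde w}$. Then $\psi_z-\psi_{\tilde z}=\nabla u-\Delta$ and $F_w(u)-F_{\tilde w}(u)=\mathbb E[(w-\tilde w)\nabla u]$. Adding the two expressions in (12) gives
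$$\Psi(z,\tilde z)+\Psi(\tilde z,z)=G+\eta T+\eta\,\mathbb E[(wu_+-\tilde wu_-)\Delta],$$
where
$$T=\mathbb E[(\tilde wu_--wu_+)\nabla u]+\tfrac12F_w(u_+^2)+\tfrac12F_{\tilde w}(u_-^2).$$
For every transition and every state function $h$,
$$-u_+\nabla u\ge-u_+\nabla u_+,\qquad u_-\nabla u\ge-u_-\nabla u_-,\qquad-h\nabla h+\tfrac12\nabla(h^2)=\tfrac12q[h].$$
Applying the identity to $h=u_+$ and $h=u_-$ shows that $T\ge I/2$.

At most one of $u_+(s)$ and $u_-(s)$ is nonzero. Young's inequality therefore gives
$$|(wu_+-\tilde wu_-)\Delta|\le\frac{1-\gamma}4\,(wu_+^2+\tilde wu_-^2)+H\max\{w,\tilde w\}\Delta^2 .$$
By (8), the right side has expectation at most $I/4+H\Lambda(G+\zeta)$. Since $\eta H\Lambda\le1/2$,
$$\Psi(z,\tilde z)+\Psi(\tilde z,z)\ge G+\frac{\eta I}4-\frac{G+\zeta}2=\mathcal E-\frac\zeta2 .$$

By Step 1, $\Phi(z,z^*)\ge\Psi(z,z^*)+\Psi(z^*,z)$. The lemma follows. ∎

### B.2 Proof of Lemma 2

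By (12), the two variables are
$$X=\phi(\psi_z+\psi_{\tilde z})+(w+\tilde w)\nabla u+\tfrac\eta2\big(w\nabla(u_+^2)-\tilde w\nabla(u_-^2)\big),\qquad X_0=(1-\gamma)\big(2u+\tfrac\eta2u|u|\big).$$
We have $|u|\le2R$, $\eta R\le1/2$, $|\phi|\le2B$ and $|\psi_z|\le4R$. Hence $|X|\le(16+8+2)BR\le26\sigma$ and $|X_0|\le\frac52(1-\gamma)|u|\le5\sigma$. Since $I\le4\mathcal E/\eta$ and $1/\eta\le2\sigma$, we also get
$$\mathbb E_0[X_0^2]\le\tfrac{25}4I\le50\sigma\mathcal E .$$

For a state function $0\le h\le2R$, we have $|\nabla h|\le2R$ and
$$(\nabla h)^2\le q[h],\qquad h(s)^2\le Hq[h],\qquad\tfrac\eta2|\nabla(h^2)|\le\sqrt{q[h]} .$$
The first is Jensen's inequality applied to $\nabla h=\gamma(h(s')-h(s))-(1-\gamma)h(s)$. The second is immediate. The third follows from the first and $q[h^2]\le16R^2q[h]$.

Put $S=w\,q[u_+]+\tilde w\,q[u_-]$. The three terms of $X$ satisfy
$$|\phi(\psi_z+\psi_{\tilde z})|\le8R|w-\tilde w|+8\eta R\sqrt{BHS},$$
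$$(w+\tilde w)|\nabla u|\le2w|\nabla u_+|+2\tilde w|\nabla u_-|+4R|w-\tilde w|\le4\sqrt{BS}+4R|w-\tilde w|,$$
$$\tfrac\eta2\big|w\nabla(u_+^2)-\tilde w\nabla(u_-^2)\big|\le2\sqrt{BS}.$$
So $|X|\le12R|w-\tilde w|+(6+8\eta R\sqrt H)\sqrt{BS}$. Using (7), $\mathbb E[S]\le I$, $G\le2\mathcal E$ and $I\le4\mathcal E/\eta$,
$$\mathbb E[X^2]\le\frac{288R^2G}\lambda+(144+256\eta^2R^2H)BI\le\Big(\frac{576R^2}\lambda+\frac{576B}\eta+1024\,\eta R^2HB\Big)\mathcal E .$$
The last two terms in the parentheses are at most $1152BH(R+\Lambda)$ and $512BHR$. The sum is therefore at most $1664\sigma$. ∎

### B.3 Proof of Lemma 3

Bernstein's inequality says that the average of $n$ i.i.d. copies of $X$ is at least
$$\mathbb E[X]-\sqrt{2\mathbb E[X^2]x/n}-2\|X\|_\infty x/(3n)$$
with probability at least $1-e^{-x}$. Apply it to $X$ and $X_0$ for each pair $(z,z^*)$. By Lemmas 1 and 2, with the stated probability every $z$ satisfies
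$$\hat\Phi(z,z^*)\ge\mathcal E-\frac\zeta2-68\sqrt{\frac{\sigma\mathcal Ex}N}-\frac{21\sigma x}N\ge\frac{\mathcal E(z,z^*)}2-\nu,\qquad\nu:=\frac\zeta2+\frac{2500\,\sigma x}N .$$
Since $\hat\Phi$ is antisymmetric, it follows that $\max_z\hat\Phi(z^*,z)\le\nu$. By the definition of $\hat z$, we then have $\hat\Phi(\hat z,z^*)\le\nu$. Hence $\mathcal E(\hat z,z^*)\le4\nu$ and $G(\hat z,z^*)\le8\nu$. ∎

### B.4 Proof of Lemma 4

Let $V=V^{\pi_{\hat w}}$. Then $e_V$ is the advantage function of $\pi_{\hat w}$, so $|e_V|\le H$. Also $\mathbb E[\hat we_V]=0$, because $d_{\hat w}(s,\cdot)$ is a multiple of $\pi_{\hat w}(\cdot|s)$. Since $V\ge0$ and $\kappa_w\ge0$,
$$0\le F_w(V)=J(\pi_{\hat w})-\mathbb E[wr]+\mathbb E[(w-\hat w)e_V].$$
The last term is at most $H\|w-\hat w\|_1$. ∎

## C Proofs for the recentered algorithm

### C.1 Proof of Lemma 5

On the support of $d^D$, the feasible set contains $0$ and is compact, and the objective is strictly concave. So $w^*$ exists and is unique. A multiplier $v^*$ exists because the constraints are linear. Note that $g_w\ge-\tau\log(1+2C)\ge-1$ for all $w\ge0$.

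If $v^*(s)>0$, then $\kappa_{w^*}(s)=0$. Since $\mu_0(s)>0$, some action has $d_{w^*}(s,a)>0$, and (1) is an equality there. Together with (1) and $v^*\ge0$, this shows
$$v^*(s)=\max\Big\{0,\ \max_{a:\,d^D(s,a)>0}\Big(r(s,a)-g_{w^*}(s,a)+\gamma\sum_{s'}P(s'|s,a)v^*(s')\Big)\Big\}.$$
The right side is a $\gamma$-contraction in $v^*$, so $v^*$ is unique. Since $r-g_{w^*}\le2$, we get $v^*\le2H$. Where $w^*>0$,
$$\tfrac{2H}C(w^*-C)_+-1\le g_{w^*}=e_{v^*}\le1+2\gamma H=2H-1,$$
so $w^*\le2C$.

For weights in $[0,2C]$ we have $|g_w|\le1+2H\le3H$. The slope of $g$ is at least $\tau/(1+2C)\ge\tau/(3C)$, which gives (7). For $0\le y<x\le2C$,
$$x\log\frac{1+x}{1+y}\le(x-y)\log\frac{1+x}{1+y}+(1+y)\log\frac{1+x}{1+y}\le(x-y)\big(\log(1+2C)+1\big).$$
Hence $\max\{w,\tilde w\}|g_w-g_{\tilde w}|\le(\tau\ell+4H)|w-\tilde w|\le5H|w-\tilde w|$, which gives (8). Finally, $\sigma=27H^2C/\tau+16H^2C\le43H^2C/\tau$. ∎

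### C.2 Proof of Lemma 6

Put $x=1+w$, $y=1+c$ and $\vartheta=\frac14\log(x/y)$. Then
$$(x-y)\log(x/y)=4\vartheta\coth\vartheta\cdot(\sqrt x-\sqrt y)^2,\qquad4\le4\vartheta\coth\vartheta\le4+4|\vartheta|\le\ell .$$
The left side of the identity has expectation $D(w\|c)+D(c\|w)$. Both terms are Bregman divergences, hence nonnegative. This proves part 1.

For part 2, the inequality $(\sqrt{1+w}-1)^2\le w$ gives $\rho(w,0)\le1$. With $\rho=\rho(w,c)\le1$, Cauchy–Schwarz gives
$$\|w-c\|_1\le\rho\,\|\sqrt x+\sqrt y\|_2\le\rho\,(2\sqrt2+\rho)\le4\rho .\qquad∎$$

### C.3 Proof of Proposition 2

This is the exponential-shift argument of Miller et al. (2013). Condition on $\xi_1,\dots,\xi_{k-1}$ and fix $c\in\mathcal C_k$. Enumerate $\mathcal W_k$ by an index $i$. Let $a_i$ be the $\rho$-distance from its $i$th element to $w^*_{k,c}$, divided by $32K\varepsilon_k$.

First use untruncated exponentials $E_i$, and put $y_i=a_i+\max_{j\ne i}(E_j-a_j)$, which is independent of $E_i$. Element $i$ belongs to $\mathcal N_k(c)$ exactly when $E_i\ge y_i-1/(8K)$. The exponential tail gives
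$$\Pr\big(E_i\ge y_i-\tfrac1{8K}\big)\le e^{1/(8K)}\Pr(E_i>y_i).$$
The events $\{E_i>y_i\}$ are disjoint. So the expected size of $\mathcal N_k(c)$ is at most $e^{1/(8K)}$.

Truncation changes some shift with probability at most $Me^{-\iota}$, and the size never exceeds $M$. With truncation, the expected size is therefore at most
$$e^{1/(8K)}+M^2e^{-\iota}\le e^{1/(8K)}+\tfrac1{8K}\le e^{1/(4K)} .$$

Let $T_k$ count the sequences $(c_1,\dots,c_k)$ with $c_1=0$ and $c_{j+1}\in\mathcal N_j(c_j)$. Then $1\le|\mathcal C_k|\le T_k\le T_K$, and the expectation of $T_K$ is at most $e^{1/4}<1.3$. This bounds the expected length of the list. Markov's inequality applied to $T_K-1$ gives $\Pr(T_K>1)<0.3$. ∎

## D Proof of Theorem 2

**Step 1: the instances.** Let $\mathcal A=\{1,2,3,4\}$ and
$$p=\min\Big\{\frac1{128},\ \frac{H^2}{64\alpha}\sqrt{\frac m{8n}}\Big\},\qquad b=\frac{64\alpha p}{H^2}\le\min\Big\{\frac18,\sqrt{\frac m{8n}}\Big\}.$$
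There are two absorbing states $\oplus$ and $\ominus$. The reward is $1$ at $\oplus$ and $0$ elsewhere. For each $j\le m$ there is an entry state $x_j$ and a block $Y_j$ of $2L$ states.

An instance is given by $\theta\in\mathcal A^m$ and a split of each $Y_j$ into equal halves $Y_j^{\rm c}$ and $Y_j^{\rm u}$. The transitions are as follows.

| State | Action | To $\oplus$ | To $\ominus$ | Remaining mass |
|---|---|---|---|---|
| $x_j$ | $\theta_j$ | $1/4+b$ | $1/4-b$ | uniform on $Y_j^{\rm c}$ |
| $x_j$ | other | $1/4$ | $1/4$ | uniform on $Y_j^{\rm u}$ |
| $y\in Y_j$ | $\theta_j$ | $1/2+b$ | $1/2-b$ | none |
| $y\in Y_j^{\rm c}$ | other | $1/2$ | $1/2$ | none |
| $y\in Y_j^{\rm u}$ | other | $0$ | $1$ | none |

Fix $\varsigma\in(0,p/2]$. The initial distribution gives mass $p/m$ to each $x_j$, spreads mass $\varsigma/m$ uniformly over each $Y_j$, and divides the rest equally between $\oplus$ and $\ominus$. We choose $L$ and $\varsigma$ in Step 4.

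Let $\pi_\theta$ play $\theta_j$ on $\{x_j\}\cup Y_j$ and play uniformly at the absorbing states. Write $d=d^{\pi_\theta}$. The data distribution has uniform actions and state marginal
$$d^D(\oplus)=d^D(\ominus)=\frac14,\qquad d^D(x_j)=\frac1{4m},\qquad d^D(y)=\frac1{4m}\cdot\frac{d(y)}{d(Y_j)}\quad(y\in Y_j).$$

**Step 2: realizability.** The ratio $w_\theta=d/d^D$ equals $4d(\oplus)$ and $4d(\ominus)$ at the absorbing states. Elsewhere,
$$w_\theta(x_j,a)=\frac{16p}H\mathbf 1\{a=\theta_j\},\qquad w_\theta(y,a)=\frac{16(\gamma p/2+\varsigma)}H\mathbf 1\{a=\theta_j\}\quad(y\in Y_j).$$
It does not depend on the splits and is bounded by $4$. Let $\mathcal W=\{w_\theta:\theta\in\mathcal A^m\}$.

Let $v$ be the value function of $\pi_\theta$ for the reward $r-\alpha w_\theta$. It is constant on $\bigcup_jY_j$, is the same in every instance, and is bounded by $H(1+4\alpha)$. Let $\mathcal V=\{v\}$.

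On the actions of $\pi_\theta$ we have $e_v=\alpha w_\theta$. Since $|d(\oplus)-d(\ominus)|\le p+\varsigma$,
$$v(\oplus)-v(\ominus)\ge H\big(1-4(p+\varsigma)\big)\ge H/2 .$$
Compared with $\theta_j$, any other action moves probability at least $b$ from $\oplus$ to $\ominus$. For such an action,
$$e_v\le16\alpha p/H-\gamma bH/2\le0 .$$
So (1) and (2) hold, and $(v,w_\theta)=(v^*_\alpha,w^*_\alpha)$. The same comparison with reward $r$ shows that $\pi_\theta$ is optimal without regularization.

**Step 3: the loss.** At $y\in Y_j^{\rm u}$, a wrong action has optimal advantage at most $-\gamma H/2$. Any policy $\pi$ has
$$d^\pi(y)\ge\frac{\gamma p\,(1-\pi(\theta_j|x_j))}{2HmL}.$$
Draw $y_j$ uniformly from $Y_j^{\rm u}$, and put
$$Z_j=\big(1-\hat\pi(\theta_j|x_j)\big)\big(1-\hat\pi(\theta_j|y_j)\big)\in[0,1].$$
The identity $J(\pi_\theta)-J(\pi)=\mathbb E_{d^\pi}[V^{\pi_\theta}-Q^{\pi_\theta}]$ and $\gamma\ge1/2$ give
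$$J(\pi_\theta)-J(\hat\pi)\ge\frac p{16m}\sum_j\mathbb E_{y_j}[Z_j].\tag{13}$$

**Step 4: the splits are invisible.** Draw the splits uniformly at random. Define a law $\mathbb Q_\theta$ for the data and $(y_1,\dots,y_m)$ as follows. Generate them with $\varsigma=0$, and then replace every occurrence of a state of $Y_j$ by a fresh uniform draw from $Y_j$.

Setting $\varsigma=0$ changes the true law by an amount in total variation that tends to $0$ with $\varsigma$, uniformly in $L$. Next, at most $2n+1$ states of each block appear, and a repetition occurs with probability $O(mn^2/L)$. Given no repetition, the random split makes these states a uniformly random sequence of distinct elements of $Y_j$, whichever halves they came from.

So for small $\varsigma$ and large $L$, the true law averaged over the splits is within $1/8$ of $\mathbb Q_\theta$ in total variation, for every $\theta$.

**Step 5: the optimal action is hard to detect.** Let $\mathbb Q^j_\theta$ be $\mathbb Q_\theta$ with $b$ replaced by $0$ on $\{x_j\}\cup Y_j$. This law does not depend on $\theta_j$. We have
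$$Z_j\ge1-\hat\pi(\theta_j|x_j)-\hat\pi(\theta_j|y_j).$$
Hence the mean of $Z_j$ under $\mathbb Q^j_\theta$, averaged over the four values of $\theta_j$, is at least $1/2$.

The laws $\mathbb Q_\theta$ and $\mathbb Q^j_\theta$ differ only on tuples that take action $\theta_j$ in $\{x_j\}\cup Y_j$. Such a tuple has probability $1/(8m)$, and the $\chi^2$-divergence of its next state is at most $8b^2$. Therefore
$$\mathrm{KL}(\mathbb Q_\theta\|\mathbb Q^j_\theta)\le nb^2/m\le1/8 .$$
By Pinsker's inequality, their total variation distance is at most $1/4$.

For uniform $\theta$ and uniform splits, $Z_j$ thus has mean at least $1/2-1/4-1/8=1/8$. By (13), some instance has expected loss at least $p/128$. The loss never exceeds $p+\varsigma\le2p$, so it is at least $p/256$ with probability at least $1/512$. Since $\log|\mathcal W|=m\log4$, the theorem follows. ∎

## E Proof of Proposition 1

Let $f'(x)=x+\operatorname{sgn}(x-2)|x-2|^\beta$, $\gamma=1/2$ and $r=0$. Put
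$$\varepsilon=\frac1{4\sqrt n},\qquad q=3\varepsilon^{(1-\beta)/2},\qquad b_0=\tfrac12\varepsilon^{(1+\beta)/2},$$
and take $n$ large enough that $q\le1$.

The states are $s_0$ and two absorbing states $y_\pm$, with $\mu_0(s_0)=1/2$ and $\mu_0(y_\pm)=1/4$. The actions are $\pm$. At $s_0$, action $\pm$ leads to $y_\pm$ with probability $(1+q)/2$, and to $y_\mp$ otherwise. The instances $\theta=\pm1$ share this MDP. Their data have uniform actions and
$$d^D(s_0)=\tfrac58,\qquad d^D(y_\pm)=\tfrac3{16}(1\pm\theta\varepsilon).$$

By strict convexity, the solution plays uniformly at $y_\pm$. If it plays $\pm$ at $s_0$ with probability $(1\pm b)/2$, then
$$w(s_0,\pm)=\tfrac25(1\pm b),\qquad w(y_\pm)=\frac{2(1\pm qb/3)}{1\pm\theta\varepsilon}.$$
These weights are at most $4$. Let the classes consist of the two solutions. Each multiplier is a value function for the reward $-\alpha f'(w^*_\alpha)$, so Assumptions 1–3 hold with $B=4$.

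The optimal $b$ minimizes the convex function $U(b)=\mathbb E[f(w)]$, and
$$8U'(b)=f'\big(\tfrac25(1+b)\big)-f'\big(\tfrac25(1-b)\big)+q\big[f'(w(y_+))-f'(w(y_-))\big].$$
Take $\theta=1$ and $b=b_0$, so that $qb_0/3=\varepsilon/2$. Then $w(y_+)\le2-\varepsilon/2$ and $w(y_-)\ge2+\varepsilon/2$. Since $f''\le2$ on $[0,4/5]$,
$$8U'(b_0)\le\tfrac85b_0-q\varepsilon^\beta<0 .$$
So the optimal $b$ is at least $b_0$ for $\theta=1$. By symmetry it is at most $-b_0$ for $\theta=-1$. Restricted to $s_0$, where the two data distributions agree, the two solutions are thus at $L_2$ distance at least $b_0/2$.

One tuple has $\chi^2$-divergence at most $2\varepsilon^2$ between the instances, and the initial samples have the same law. By Pinsker's inequality, the datasets are within $1/4$ in total variation. Hence on one of the two instances, with probability at least $3/8$, the estimator has error at least $b_0/4=\Omega(n^{-(1+\beta)/4})$. ∎
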